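# UMAP and Force-Directed Layouts Separate Communities at Every Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** UMAP and force-directed algorithms draw a similarity graph in the plane by balancing attraction along edges against repulsion between all points. It has not been proved that this nonconvex optimization separates communities on its own, without a spectral initialization. We prove it for affinity matrices that are close in operator norm to an assortative block matrix. This class includes sparse graphs in which a constant fraction of the edges join different communities. If the softening constant of the repulsion is small and the sample size is large compared with its inverse, then every local minimum of the loss keeps the communities a fixed distance apart, up to an arbitrarily small fraction of the points. Stochastic gradient descent with negative sampling converges almost surely to such a layout from any random initialization that has a density. The proof shows that a typical point of a stable layout feels almost no restoring force, and then excludes mixing by a rigidity argument from nonlinear elasticity.

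## 1 Introduction

A two-dimensional drawing of a similarity graph is often the first thing a practitioner makes from a new dataset. UMAP (McInnes et al., 2018), LargeVis (Tang et al., 2016) and ForceAtlas2 (Jacomy et al., 2014) are widely used for this purpose, and the blobs they produce are read as communities.

Each of these methods applies local updates to a nonconvex function of $2n$ coordinates, and the output depends visibly on the starting point (Kobak and Linderman, 2021). By default, UMAP starts from a spectral embedding, in which the communities are already apart. This leaves a basic question. Does the optimization itself separate communities, or can it stop at a layout in which they lie on top of each other? This paper answers the question for graphs with block structure.

### 1.1 Basic UMAP Algorithm

Let $\mathbf P\in\mathbb R^{n\times n}$ be a symmetric matrix of nonnegative affinities. A *layout* is $y=(y_1,\dots,y_n)\in(\mathbb R^2)^n$.

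At step $t$, the algorithm draws an edge $(i,j)$ with probability proportional to $P_{ij}$. It adds
$$-\frac{2\alpha_t\,(y_i-y_j)}{1+|y_i-y_j|^2}\tag{1}$$
to $y_i$ and subtracts the same vector from $y_j$. It also takes a uniformly distributed vertex $k$, draws $m$ independent uniform *negative samples* $l$, and for each of them adds
$$\frac{2\alpha_t\,(y_k-y_l)}{(\varepsilon+|y_k-y_l|^2)(1+|y_k-y_l|^2)}\tag{2}$$
to $y_k$. All forces are evaluated at the current layout, and the draws are i.i.d. across steps. Here $\alpha_t$ is the learning rate and $\varepsilon\in(0,1)$ is a softening constant, equal to $10^{-3}$ in the reference implementation.

We allow $k$ to depend on $(i,j)$. The reference implementation takes $k=i$, which is uniform when the rows of $\mathbf P$ have equal sums. Throughout, we use the Cauchy kernel and do not clip gradients.

**The UMAP loss.** Put $G_\varepsilon(x)=\frac12\log(\varepsilon+|x|^2)$ and $Z=\sum_{i,j}P_{ij}$. The mean update is $-(4\alpha_t/Z)\nabla E(y)$, where
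$$E(y)=\frac12\sum_{i,j}P_{ij}G_1(y_i-y_j)+\frac{\gamma}{2n}\sum_{i,j}(G_1-G_\varepsilon)(y_i-y_j),\qquad \gamma=\frac{mZ}{2n(1-\varepsilon)}.\tag{3}$$

**The force-directed loss.** On a regular graph, the attraction and the softened repulsion of ForceAtlas2 derive from
$$E(y)=\frac14\sum_{i,j}P_{ij}|y_i-y_j|^2-\frac{\gamma}{2n}\sum_{i,j}G_\varepsilon(y_i-y_j).\tag{4}$$

Both losses have the form
$$E(y)=\frac12\sum_{i,j}M_{ij}W(y_i-y_j)-\frac{\gamma}{2n}\sum_{i,j}G_\varepsilon(y_i-y_j).\tag{5}$$
For (3), $W=G_1$ and $M_{ij}=P_{ij}+\gamma/n$. For (4), $W(x)=|x|^2/2$ and $\mathbf M=\mathbf P$.

### 1.2 Main Results and Contributions

Under the conditions of Section 2.1, we prove the following.

- Every local minimum of (3) or (4) separates the communities, with a margin that does not depend on $n$ (Theorem 3).
- In the large-sample limit, every connected filled region of the picture belongs to one community (Theorem 7).
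- The iteration (1)–(2) converges almost surely to a separated layout from any initialization with a density (Theorem 8). Perturbed gradient descent finds one in $O(n\log^4n)$ iterations (Corollary 9).
- The results apply to stochastic block models of large constant average degree, for any fixed assortative contrast (Corollary 10).

**Mechanism.** At short range, the repulsion in (5) is the planar Coulomb interaction. We show that a stable layout therefore behaves like an incompressible liquid. A typical point can be displaced at no second-order cost, and so can the whole cloud along a flow that preserves its density. If two communities were mixed, such a motion could move one relative to the other, and the attraction would strictly decrease. The difficulty is that mixing may occur on many length scales at once. We treat all scales together by duality.

### 1.3 Related Work

The closest algorithmic guarantees concern t-SNE. Linderman and Steinerberger (2019) and Arora et al. (2018) proved that early exaggeration contracts well-separated clusters. In that regime the layout is tiny and the dynamics is nearly linear. UMAP has no such phase, because its repulsion is strongest at short range. Shaham and Steinerberger (2017) studied global minimizers of stochastic neighbor embedding for well-separated clusters.

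Damrich and Hamprecht (2021) identified the loss that UMAP's negative sampling optimizes. Böhm et al. (2022) placed UMAP, t-SNE and ForceAtlas2 on one attraction–repulsion spectrum. Yang (2026) related the UMAP objective to spectral clustering, and Noack (2009) related force-directed energies to modularity. These works interpret the objectives. To our knowledge, no earlier result shows that all local minima of these losses, or the limits of their optimizers from a random start, separate communities.

Our statement is similar in spirit to the landscape results of Bandeira et al. (2016) for low-rank semidefinite programs, but the tools differ. Testing local minimality through the Laplacian of the potential is an idea from the study of interaction energies (Balagué et al., 2013; Carrillo et al., 2016). The last step of our proof is the classical argument that a gradient cannot oscillate between two matrices whose difference is invertible (Ball and James, 1987; Müller, 1999). Our saddle-avoidance argument is a pathwise version of the stable-manifold approach of Lee et al. (2019).

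### 1.4 Notation and Organization

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^2)$. For $\xi\in(\mathbb R^2)^n$, let $\|\xi\|_\infty=\max_i|\xi_i|$. We put $r_{ij}=|y_i-y_j|$, and double sums include the diagonal. The Fourier transform is $\hat\nu(\zeta)=\int e^{-\mathrm i\zeta\cdot x}\,d\nu(x)$. The constant $C$ may change between lines.

Section 2 treats the landscape, Section 3 the optimization, and Section 4 two applications. Section 5 discusses limitations. The proofs are in Appendices A to C.

## 2 Analysis of the Loss Landscape

### 2.1 Stable Layouts and Separation

Let $\sigma_i\in\{1,\dots,R\}$ be the community of vertex $i$. Fix a symmetric positive definite matrix $\mathbf B\in\mathbb R^{R\times R}$ with positive entries, and put $P^*_{ij}=B_{\sigma_i\sigma_j}/n$. Fix also positive constants $\pi_0,\gamma_0,\gamma_1,d_0,\Lambda$. For $\delta\in(0,1)$ we use three conditions.

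> **(C1)** Each community has at least $\pi_0n$ members, and $\gamma\in[\gamma_0,\gamma_1]$. For the loss (4) only, every row sum of $\mathbf P$ is at least $d_0$.
>
> **(C2)** $\|\mathbf P-\mathbf P^*\|\le\delta$.
>
> **(T1)** $\varepsilon\le\delta$ and $n\varepsilon\ge1/\delta$.

Condition (C2) is spectral, so $\mathbf P$ may have a bounded number of nonzero entries in each row. The off-diagonal entries of $\mathbf B$ need not be small. Condition (T1) says that the softening length $\sqrt\varepsilon$ is small compared with the picture and large compared with the spacing $n^{-1/2}$ between points.

**Definition 1 (Stable layout).** A layout $y$ is *$\delta$-stable* if $\nabla^2E(y)\succeq-\delta\mathbf I$ and one of the following holds:

- $\nabla E(y)=0$; or
- $|\nabla E(y)|\le\delta\sqrt n$ and $\sum_{i,j}P_{ij}W(y_i-y_j)\le\Lambda n$.

Every local minimum is $\delta$-stable for all $\delta$, whatever its loss.

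**Definition 2 (Separated layout).** A layout is *$(\eta,r)$-separated* if there is a set $I$ of at least $(1-\eta)n$ vertices such that, for all $i,j\in I$, we have $r_{ij}\le1/r$, and $r_{ij}\ge r$ whenever $\sigma_i\ne\sigma_j$.

**Theorem 3 (Separation).** *For every $\eta\in(0,1)$ there are $\delta,r>0$, depending only on $\eta$, $\mathbf B$ and the fixed constants, with the following property. Under (C1), (C2) and (T1), every $\delta$-stable layout of the loss (3) or (4) is $(\eta,r)$-separated.*

Since $r$ does not depend on $n$, a screen of fixed resolution shows the retained points with only one community in each pixel. The second-order condition cannot be dropped, because the layout with all points at the origin is always critical.

We prove Theorem 3 by compactness. An *admissible sequence* is a sequence of instances satisfying (C1), (C2) and (T1) with $\delta\to0$, each with a $\delta$-stable layout. We usually suppress the index of the sequence, and write
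$$\nu_a=\frac1n\sum_{i:\,\sigma_i=a}\boldsymbol\delta_{y_i},\qquad\nu=\sum_a\nu_a,$$
where $\boldsymbol\delta_x$ is the unit mass at $x$.

### 2.2 Confinement and Vanishing Stiffness

Neither loss has a confining term, and the attraction of UMAP decays with distance. We first show that stable layouts have bounded size nonetheless.

**Proposition 4 (Confinement).** *Along an admissible sequence, the layouts can be translated so that the measures $\nu$ are tight. For the loss (4), their second moments are also bounded.*

We may therefore pass to a subsequence along which each $\nu_a$ converges weakly and $\gamma$ converges. We keep the letter $\gamma$ for its limit. Put $\bar B_{ab}=B_{ab}+\gamma$ for (3) and $\bar B_{ab}=B_{ab}$ for (4).

Differentiating (5) twice gives
$$\xi^\top\nabla^2E\,\xi=\sum_i\xi_i^\top S_i\xi_i-\sum_{i,j}M_{ij}\,\xi_i^\top\nabla^2W(y_i-y_j)\xi_j+\frac\gamma n\sum_{i,j}\xi_i^\top\nabla^2G_\varepsilon(y_i-y_j)\xi_j,\tag{6}$$
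where
$$S_i=\sum_j\Big(M_{ij}\nabla^2W-\frac\gamma n\nabla^2G_\varepsilon\Big)(y_i-y_j).$$
The matrix $S_i$ is the stiffness of the potential well in which point $i$ sits. Stiff wells could hold a mixed layout in place. The next result shows that they do not occur. Let
$$\kappa(s)=\int_0^\infty e^{-t-s^2/(4t)}\,dt,\qquad K(x)=\frac{x}{|x|^2}.$$

**Proposition 5 (Vanishing stiffness).** *The limit of $\nu_a$ has a density $\rho_a$, and $\rho=\sum_a\rho_a$ is bounded. Moreover:*

1. *Almost everywhere on $\{\rho_a>0\}$,*
$$F_a:=\sum_b\bar B_{ab}\,\nabla W*\rho_b-\gamma K*\rho=0\quad\text{and}\quad 2\pi\gamma\rho=\sum_b\bar B_{ab}\,\Delta W*\rho_b.\tag{7}$$
2. *$n^{-1}\sum_i\|S_i\|\to0$.*
3. *$\int\kappa(\sqrt\varepsilon|\zeta|)\,|\hat\nu(\zeta)-\hat\rho(\zeta)|^2\,d\zeta\to0$.*

Part 3 says that the points, taken without their labels, have no clumps or gaps on any scale down to $\sqrt\varepsilon$ beyond those of $\rho$.

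### 2.3 Curl-Free Certificates and the Limiting Picture

Once the first sum in (6) is negligible, only the last sum can offset the negative middle one. The last sum sees only the curl-free part of a displacement. In dual form, this gives the following constraint on the labels.

**Proposition 6 (Certificate).** *Fix a community $a$ and a point $x_0\in\mathbb R^2$, and put $L(x)=\nabla^2W(x-x_0)$. Along the sequence there are smooth fields $V:\mathbb R^2\to\mathbb R^{2\times2}$ with curl-free rows such that*
$$\|\nabla^kV\|_2\le C\varepsilon^{-k/2}\quad(0\le k\le3),\qquad\frac1n\sum_i\big|V(y_i)-\mathbb 1\{\sigma_i=a\}L(y_i)\big|\to0.$$

Thus a gradient field must be close to $L$ on community $a$ and close to $0$ on the others. Since $L$ is invertible almost everywhere, it cannot alternate rapidly between these two values.

**Theorem 7 (Limiting picture).** *Every subsequential limit $(\rho_1,\dots,\rho_R)$ obtained in this way has two properties.*

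1. *$\rho_a\rho_b=0$ almost everywhere for $a\ne b$.*
2. *If $\rho>0$ almost everywhere on a connected open set $O$, then $\rho=\rho_a$ almost everywhere on $O$ for a single community $a$.*

Part 1 implies Theorem 3. Part 2 supports the way such pictures are read in practice: two communities never share a filled blob, even side by side.

## 3 Analysis of the Optimization

The sampling noise in (1)–(2) is degenerate at collinear layouts, so saddle-avoidance theorems that require noise in every direction do not apply directly. We use the randomness of the initialization instead.

> **(I1)** The initial layout has a density on $(\mathbb R^2)^n$ and is independent of the later draws.
>
> **(T2)** $\alpha_t=\alpha_0t^{-\beta}$ for some $\alpha_0>0$ and $\beta\in(3/4,1]$.

Condition (I1) covers uniform initialization in a box of any size. It also covers any fixed layout perturbed by arbitrarily small Gaussian noise.

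**Theorem 8 (Almost sure separation).** *Suppose that the graph of $\mathbf P$ is connected and that (I1) and (T2) hold. Then the iteration (1)–(2) converges almost surely to a layout with $\nabla E=0$ and $\nabla^2E\succeq0$. Under the conditions of Theorem 3, the limit is therefore almost surely $(\eta,r)$-separated.*

For the loss (4) on a connected graph, the same conclusion holds for gradient descent with a small constant step. The iterates are bounded, they converge because $E$ is analytic (Absil et al., 2005), and they avoid strict saddles almost surely (Lee et al., 2019).

Theorem 3 also covers approximate critical points, which yields a bound on the running time.

**Corollary 9 (Running time).** *Assume the conditions of Theorem 3 for the loss (3), and let the row sums of $\mathbf P$ be at most $d_1$. Start from any layout with $E\le\Lambda n/2$. With probability at least $1-q$, the perturbed gradient descent of Jin et al. (2017) returns an $(\eta,r)$-separated layout within $Cn\log^4(n/q)$ iterations. The constant $C$ depends only on $\delta$, $\varepsilon$, $d_1$ and the fixed constants.*

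The condition on the start is mild. A uniform random layout in a fixed square has expected loss $O(n)$, uniformly in $\varepsilon$.

## 4 Applications

### 4.1 Sparse Stochastic Block Model

Let each community have at least $\pi_0n$ members, and join $i$ and $j$ independently with probability $dB_{\sigma_i\sigma_j}/n$. Delete the vertices of degree above $2d\max_{a,b}B_{ab}$ and keep the largest connected component. Let $\mathbf P$ be its adjacency matrix divided by $d$.

**Corollary 10.** *Fix $m\ge1$ and $\eta\in(0,1)$. There are $d_*,\varepsilon_*,r>0$ such that, for any fixed $d\ge d_*$ and $\varepsilon\le\varepsilon_*$, the following holds with probability tending to one as $n\to\infty$. At least $(1-\eta)n$ vertices are kept, and every local minimum of (3) is $(\eta,r)$-separated. Under (I1) and (T2), the iteration (1)–(2) converges almost surely to an $(\eta,r)$-separated layout.*

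This includes every planted partition model in which edges within communities are more likely than edges between them by a fixed factor.

### 4.2 Two Communities in a Force-Directed Layout

For linear attraction, the limiting picture contains a gap even when no mass is removed.

**Proposition 11 (A gap).** *Consider the loss (4) with $R=2$, and a limit as in Theorem 7. Suppose that the limiting degrees $\sum_bB_{ab}\int\rho_b$ are equal for $a=1,2$. Then the supports of $\rho_1$ and $\rho_2$ are at positive distance.*

## 5 Discussion

For block-structured graphs, separation of communities is a property of the UMAP loss and does not depend on the initialization. Our results have the following limits.

- The constants $\delta$ and $r$ come from compactness and are not explicit. In particular, we do not certify the value $\varepsilon=10^{-3}$.
- We do not show that each community forms a single blob, or that the gaps exceed the diameters of the blobs.
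- Condition (C2) excludes communities with strong internal geometry, such as neighbor graphs of low-dimensional manifolds.
- We do not treat gradient clipping, other kernel exponents, or degree-weighted repulsion on irregular graphs.

The assumption $n\varepsilon\to\infty$ enters only to neglect the interaction of a point with itself in $S_i$. Without softening, the points might form a crystal with stiff wells, and we do not know whether mixed local minima then exist. The proof also uses the fact that the logarithm is the Coulomb potential of the plane, so three-dimensional layouts would need a different argument.

## Appendix A. Proofs for the Loss Landscape

### A.1 Preliminaries

We have $\Delta G_\varepsilon=2\pi k_\varepsilon$, where
$$k_\varepsilon(x)=\frac{\varepsilon}{\pi(\varepsilon+|x|^2)^2}=\int_0^\infty\frac t{\pi\varepsilon}e^{-t|x|^2/\varepsilon}\,e^{-t}\,dt.$$
Hence $\hat k_\varepsilon(\zeta)=\kappa(\sqrt\varepsilon|\zeta|)$. The function $\kappa$ is positive, continuous and decreasing. It satisfies $\kappa(0)=1$ and decays faster than any power. Also,
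$$G_\varepsilon(x)-G_\varepsilon(0)=\frac1{2\pi}\int\frac{1-\cos\zeta\cdot x}{|\zeta|^2}\,\kappa(\sqrt\varepsilon|\zeta|)\,d\zeta,\tag{8}$$
because both sides are smooth and radial, vanish at $0$, and have the same Laplacian.

Differentiating (8) twice gives
$$\frac1{n^2}\sum_{i,j}\xi_i^\top\nabla^2G_\varepsilon(y_i-y_j)\xi_j=\frac{\|T\xi\|_2^2}{2\pi},\qquad T\xi(\zeta)=\kappa(\sqrt\varepsilon|\zeta|)^{1/2}\,\frac1n\sum_i\frac{\zeta\cdot\xi_i}{|\zeta|}e^{-\mathrm i\zeta\cdot y_i}.\tag{9}$$
In particular, for both losses $\nabla^2W(x-x')$ is a positive semidefinite matrix-valued kernel with $\nabla^2W(0)=\mathbf I$. We can therefore write
$$\nabla^2W(x-x')=\Phi(x)^*\Phi(x'),\tag{10}$$
where each $\Phi(x)$ is a linear isometry from $\mathbb R^2$ into a real Hilbert space.

Let $\mathbf N=\mathbf P-\mathbf P^*$, so that $M_{ij}=\bar B_{\sigma_i\sigma_j}/n+N_{ij}$.

**Lemma 12.** *Under (C2), for all $y$ and $\xi$,*
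$$\Big|\sum_{i,j}N_{ij}\,\xi_i^\top\nabla^2W(y_i-y_j)\xi_j\Big|\le\delta n\|\xi\|_\infty^2,\qquad\Big|\sum_{i,j}N_{ij}\Delta W(y_i-y_j)\Big|\le2\delta n.$$
*Moreover, $|\sum_{i,j}N_{ij}\,\xi_i\cdot\nabla W(y_i-y_j)|$ is at most $C\delta n\|\xi\|_\infty$ for (3), and at most $2\delta\sqrt n\,|y|\,\|\xi\|_\infty$ for (4).*

*Proof.* By (10), the first sum equals $\sum_{i,j}N_{ij}\langle\Phi(y_i)\xi_i,\Phi(y_j)\xi_j\rangle$. Its absolute value is at most $\|\mathbf N\|\sum_i|\xi_i|^2$. Taking $\xi_i\equiv e_1$ and then $\xi_i\equiv e_2$ gives the second bound.

For (3), formula (8) expresses the third sum as
$$\frac1{2\pi}\int\frac{\kappa(|\zeta|)}{|\zeta|^2}\,\mathrm{Im}\sum_{i,j}N_{ij}(\zeta\cdot\xi_i)e^{\mathrm i\zeta\cdot(y_i-y_j)}\,d\zeta.$$
The inner sum has modulus at most $\delta n|\zeta|\|\xi\|_\infty$, and $\kappa(|\zeta|)/|\zeta|$ is integrable on the plane.

For (4), split the sum into $\sum N_{ij}\xi_i\cdot y_i$ and $\sum N_{ij}\xi_i\cdot y_j$. Each is at most $\delta\sqrt n\,|y|\,\|\xi\|_\infty$ in absolute value. ∎

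### A.2 Proof of Proposition 4

**Step 1: long edges have little weight.** We claim that, uniformly along the sequence,
$$\lim_{\ell\to\infty}\ \frac1n\sum_{i,j:\ r_{ij}>\ell}P_{ij}=0.\tag{11}$$
If $\sum P_{ij}W(y_i-y_j)=O(n)$, this is Markov's inequality. That covers the second alternative in Definition 1. It also covers exact critical points of (4), where $\sum_iy_i\cdot\nabla_iE=0$ gives $\sum P_{ij}r_{ij}^2\le\gamma n$.

It remains to treat exact critical points of (3). Fix $D\ge1$ and $\theta\in(0,1)$. For each coordinate $k\in\{1,2\}$, let
$$H_k=\{t\in\mathbb R:\ \nu(\{x:|x^k-t|\le D\})>\theta\}.$$
By Markov's inequality, $H_k$ has length at most $2D/\theta$. Define
$$\xi_i^k=\int_0^{y_i^k}\mathbb 1\{t\notin H_k\}\,dt,\qquad q_{ij}=(\xi_i-\xi_j)\cdot(y_i-y_j).$$
Then $0\le q_{ij}\le r_{ij}^2$ and $q_{ij}\ge r_{ij}^2-3Dr_{ij}/\theta$. The identity $\sum_i\xi_i\cdot\nabla_iE=0$ gives
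$$\sum_{i,j}\frac{P_{ij}q_{ij}}{1+r_{ij}^2}=\frac\gamma n\sum_{i,j}\frac{(1-\varepsilon)q_{ij}}{(\varepsilon+r_{ij}^2)(1+r_{ij}^2)}\le\frac\gamma n\sum_{i,j}\frac{\mathbb 1\{q_{ij}>0\}}{1+r_{ij}^2}.\tag{12}$$

Fix $i$. If $r_{ij}\le D$ and $q_{ij}>0$, then for some $k$ a point $t\notin H_k$ lies between $y_i^k$ and $y_j^k$. Group these indices $j$ according to $k$ and the sign of $y_j^k-y_i^k$. In each group, take the point $t$ belonging to the index whose coordinate is nearest to $y_i^k$. Every index in the group satisfies $|y_j^k-t|\le D$, so the group has at most $\theta n$ members.

There are four groups, so the right side of (12) is at most $\gamma n(4\theta+D^{-2})$. On the left side, $q_{ij}/(1+r_{ij}^2)\ge1/4$ whenever $r_{ij}\ge6D/\theta$. Since $\theta$ and $D$ are arbitrary, (11) follows.

**Step 2: tightness.** Put $h_{ij}=1-\exp(-r_{ij}^2/s^2)$. The Gaussian kernel is positive semidefinite with unit diagonal, so $|\sum N_{ij}h_{ij}|\le2\delta n$. Since $\sum P_{ij}\le Cn$,
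$$\frac{\min_{a,b}B_{ab}}{n^2}\sum_{i,j}h_{ij}\le2\delta+\frac{C\ell^2}{s^2}+\frac1n\sum_{r_{ij}>\ell}P_{ij}.$$
Together with (11), this gives
$$\lim_{s\to\infty}\limsup\,(\nu\otimes\nu)(|x-x'|>s)=0.$$
Hence, for some $s_0$ and all late terms of the sequence, some disc of radius $s_0$ carries half of the mass. Move its center to the origin. Then $\nu(|x|>s_0+s)\le2(\nu\otimes\nu)(|x-x'|>s)$, which proves tightness.

**Step 3: second moments for (4).** Let $m_2=\int|x|^2d\nu$. By Step 1, (C1) and (C2),
$$C\ge\frac1{2n}\sum_{i,j}P_{ij}r_{ij}^2\ge(d_0-\delta)m_2-\max_{a,b}B_{ab}\Big(\int|x|\,d\nu\Big)^2.$$
By Cauchy–Schwarz, $(\int|x|\,d\nu)^2\le2\ell^2+2\nu(|x|>\ell)\,m_2$. Choosing $\ell$ large and using tightness shows that $m_2$ is bounded. ∎

### A.3 Proof of Proposition 5

**Step 1: the points do not concentrate.** Take $\xi$ supported on one vertex in (6). This gives $S_i-M_{ii}\mathbf I+\gamma(n\varepsilon)^{-1}\mathbf I\succeq-\delta\mathbf I$. By (T1) and $M_{ii}\ge0$,
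$$S_i\succeq-C\delta\,\mathbf I.\tag{13}$$
Put
$$Q_\varepsilon=\iint k_\varepsilon(x-x')\,d\nu\,d\nu=\frac1{(2\pi)^2}\int\kappa(\sqrt\varepsilon|\zeta|)\,|\hat\nu|^2\,d\zeta.$$
By Lemma 12,
$$\frac1n\sum_i\operatorname{tr}S_i=\sum_{a,b}\bar B_{ab}\iint\Delta W(x-x')\,d\nu_a\,d\nu_b-2\pi\gamma Q_\varepsilon+O(\delta).\tag{14}$$
Since $0\le\Delta W\le2$, (13) and (14) show that $Q_\varepsilon\le C$.

By Fatou's lemma and Plancherel's theorem, the limit of $\nu$ has a density $\rho\in L^2$, and
$$\liminf Q_\varepsilon\ge\|\rho\|_2^2.\tag{15}$$
The limit of each $\nu_a$ therefore has a density $\rho_a\le\rho$.

We have $k_{s^2}\ge1/(4\pi s^2)$ on the disc of radius $s$, and $\kappa$ is decreasing. Hence
$$(\nu\otimes\nu)(|x-x'|\le s)\le4\pi s^2Q_{s^2}\le4\pi s^2Q_\varepsilon\le Cs^2\qquad\text{for }s\ge\sqrt\varepsilon.\tag{16}$$

**Step 2: force balance passes to the limit.** Let $\psi\in C_c(\mathbb R^2;\mathbb R^2)$. Stability gives $n^{-1}\sum_{i:\sigma_i=a}\psi(y_i)\cdot\nabla_iE\to0$. The contribution of $\mathbf N$ tends to zero by Lemma 12 and Proposition 4. Thus
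$$\sum_b\bar B_{ab}\iint\psi(x)\cdot\nabla W(x-x')\,d\nu_a(x)\,d\nu_b(x')-\gamma\iint\psi(x)\cdot\nabla G_\varepsilon(x-x')\,d\nu_a(x)\,d\nu(x')\to0.$$

The first term passes to the limit by weak convergence. For (4), this uses the bound on second moments.

For the second term, note that $|\nabla G_\varepsilon(x)|\le\min(|x|^{-1},\varepsilon^{-1/2})$. Summing (16) over dyadic scales shows that pairs with $|x-x'|\le s$ contribute $O(s)$ when $s\ge\sqrt\varepsilon$. The same bound holds for the limiting integral with kernel $K$, because $\rho\in L^2$. On $\{|x|\ge s/2\}$, the kernel $\nabla G_\varepsilon$ converges uniformly to the bounded continuous function $K$.

Using a continuous cutoff at scale $s$ and letting $s\to0$, we obtain $\int\psi\cdot F_a\,\rho_a=0$. So $F_a=0$ almost everywhere on $\{\rho_a>0\}$.

**Step 3: differentiate the force balance.** The distributional gradient of $K*\rho$ is the Fourier multiplier $2\pi\zeta\zeta^\top/|\zeta|^2$ applied to $\rho\in L^2$. Hence $F_a\in W^{1,2}_{\rm loc}$ and $\operatorname{div}(K*\rho)=2\pi\rho$.

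The gradient of a Sobolev function vanishes almost everywhere on its zero set (Gilbarg and Trudinger, 2001, Lemma 7.7). Therefore $\operatorname{div}F_a=0$ almost everywhere on $\{\rho_a>0\}$. This is the second identity in (7), and it shows that $\rho$ is bounded.

Multiply that identity by $\rho_a$, integrate, and sum over $a$. It follows that the first term on the right side of (14) converges to $2\pi\gamma\|\rho\|_2^2$. Hence
$$-C\delta\le\frac1n\sum_i\operatorname{tr}S_i=2\pi\gamma\big(\|\rho\|_2^2-Q_\varepsilon\big)+o(1).$$
Combined with (15), this forces both $n^{-1}\sum_i\operatorname{tr}S_i\to0$ and $Q_\varepsilon\to\|\rho\|_2^2$.

By (13), $\|S_i\|\le\operatorname{tr}S_i+C\delta$, which proves part 2.

Finally, $\kappa(\sqrt\varepsilon|\zeta|)^{1/2}\hat\nu$ converges to $\hat\rho$ pointwise, and its $L^2$ norm converges to that of $\hat\rho$. It therefore converges in $L^2$. So does $\kappa(\sqrt\varepsilon|\zeta|)^{1/2}\hat\rho$, by dominated convergence. This proves part 3. ∎

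### A.4 Proof of Proposition 6

For a displacement $\xi$, put $w_b=n^{-1}\sum_{i:\sigma_i=b}\Phi(y_i)\xi_i$. Divide (6) by $n$, and apply stability, Lemma 12, identity (9) and part 2 of Proposition 5. This gives
$$\sum_{b,c}\bar B_{bc}\langle w_b,w_c\rangle\le\frac\gamma{2\pi}\|T\xi\|_2^2+o(1)\|\xi\|_\infty^2,$$
where the $o(1)$ does not depend on $\xi$. Since $\bar{\mathbf B}\succeq\mathbf B$, the left side is at least $\lambda_{\min}(\mathbf B)|w_a|^2$.

Fix $k\in\{1,2\}$ and let $L_k$ be the $k$th row of $L$. By (10), the linear functional
$$f(\xi)=\frac1n\sum_{i:\sigma_i=a}L_k(y_i)\cdot\xi_i=\langle w_a,\Phi(x_0)e_k\rangle$$
satisfies $|f(\xi)|\le|w_a|\le C\|T\xi\|_2+o(1)\|\xi\|_\infty$.

By the Hahn–Banach theorem, a functional dominated by a sum of two seminorms splits accordingly. So $f=f_1+f_2$ with
$$|f_1(\xi)|\le C\|T\xi\|_2,\qquad|f_2(\xi)|\le o(1)\|\xi\|_\infty.$$
By the Riesz representation theorem, $f_1(\xi)=\mathrm{Re}\int\bar g\,T\xi\,d\zeta$ for some $g$ with $\|g\|_2\le C$. That is, $f_1(\xi)=n^{-1}\sum_iV_k(y_i)\cdot\xi_i$, where
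$$V_k(x)=\mathrm{Re}\int\bar g(\zeta)\,\kappa(\sqrt\varepsilon|\zeta|)^{1/2}\,\frac\zeta{|\zeta|}\,e^{-\mathrm i\zeta\cdot x}\,d\zeta.$$

This field is smooth and curl-free. The bounds on its derivatives follow from Plancherel's theorem, because $s^{2j}\kappa(s)$ is bounded for each $j\ge0$.

The norm of $f_2=f-f_1$ dual to $\|\cdot\|_\infty$ equals
$$\frac1n\sum_i\big|\mathbb 1\{\sigma_i=a\}L_k(y_i)-V_k(y_i)\big|,$$
so this quantity tends to zero. Let $V$ be the matrix with rows $V_1$ and $V_2$. ∎

### A.5 Proof of Theorem 7

Fix $a$ and $x_0$, and let $L$ and $V$ be as in Proposition 6. The field $L$ is smooth, bounded and Lipschitz. For (4), $\det L=1$. For (3), $\det L(x)=(1-s^2)/(1+s^2)^3$ with $s=|x-x_0|$. In both cases $\det L\ne0$ almost everywhere, and everywhere near $x_0$.

**Step 1: from points to Lebesgue measure.** Tile the plane by squares $\square$ of side $\sqrt\varepsilon$. By (16), $\sum_\square\nu(\square)^2\le C\varepsilon$. The Sobolev inequality gives
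$$\sup_\square|f|^2\le C\varepsilon^{-1}\sum_{k=0}^2\varepsilon^k\int_\square|\nabla^kf|^2.$$
By Cauchy–Schwarz, $\int|f|\,d\nu\le C\sum_{k=0}^2\varepsilon^{k/2}\|\nabla^kf\|_2$. Applying this to translates of $\nabla V$ gives
$$\sup_{z\in\mathbb R^2}\int|\nabla V(x+z)|\,d\nu(x)\le C\varepsilon^{-1/2}.\tag{17}$$

Let $\varphi$ be a probability density in the Schwartz class whose Fourier transform has compact support. Put $\varphi_h(x)=h^{-2}\varphi(x/h)$ with $h=\theta\sqrt\varepsilon$. For each fixed $\theta>0$, part 3 of Proposition 5 implies $\nu*\varphi_h\to\rho$ in $L^2$, because $\kappa$ is bounded below on compact sets. By a diagonal argument, we may let $\theta\to0$ slowly enough that this convergence persists.

Put $p=\nu*\varphi_h$ and $p_a=\nu_a*\varphi_h$. Then $0\le p_a\le p$, $p\to\rho$ strongly in $L^2$, and $p_a\rightharpoonup\rho_a$ weakly in $L^2$. By (17),
$$\frac1n\sum_i\int|V(y_i+hz)-V(y_i)|\,\varphi(z)\,dz\le C\theta\to0.$$
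The corresponding error for $L$ is $O(h)$. Proposition 6 now gives
$$\int\mathcal E\,dx\to0,\qquad\text{where }\ \mathcal E=|V|\,(p-p_a)+|V-L|\,p_a.\tag{18}$$

**Step 2: the weak limit.** Pass to a subsequence along which $V\rightharpoonup V_\infty$ weakly in $L^2$. The rows of $V_\infty$ are curl-free. We have $|pV-p_aL|\le\mathcal E$, and $p$ converges strongly. Hence
$$\rho V_\infty=\rho_aL\quad\text{almost everywhere}.\tag{19}$$

**Step 3: the determinant.** We use the decomposition lemma of Fonseca et al. (1998, Lemma 1.2).

> *Let $\Omega$ be bounded and open, and let $(u_j)$ be bounded in $W^{1,2}(\Omega;\mathbb R^2)$. Along a subsequence there are $\tilde u_j\in W^{1,2}(\Omega;\mathbb R^2)$ such that $|\nabla\tilde u_j|^2$ is equi-integrable and the set $\{\nabla\tilde u_j\ne\nabla u_j\}$ has measure tending to zero.*

Let $\Omega$ be any disc. On $\Omega$, the field $V$ is the gradient of a map with mean zero, and these maps are bounded in $W^{1,2}$. Let $\tilde V$ be the modified gradient given by the lemma. Then $\tilde V\rightharpoonup V_\infty$ in $L^2(\Omega)$.

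The identity $\det\nabla u=\partial_1(u^1\partial_2u^2)-\partial_2(u^1\partial_1u^2)$ and Rellich's theorem show that $\det\tilde V\to\det V_\infty$ in distributions. By equi-integrability, this convergence holds weakly in $L^1(\Omega)$.

On the other hand,
$$|\rho\det V-p_a\det L|\le|\rho-p|\,|V|^2+(|V|+|L|)\,\mathcal E.$$
The right side tends to zero in measure, because $|\rho-p|$ and $\mathcal E$ do and $V$ is bounded in $L^2$. Hence $\rho\det\tilde V-p_a\det L\to0$ in measure on $\Omega$.

This sequence is equi-integrable, since $\rho$ is bounded and $p_a$ is bounded in $L^2$. It therefore tends to zero in $L^1(\Omega)$. Taking weak limits gives
$$\rho\det V_\infty=\rho_a\det L\quad\text{almost everywhere}.\tag{20}$$

**Step 4: conclusion.** On $\{\rho>0\}$, put $\chi=\rho_a/\rho$. Equations (19) and (20) give $\chi^2\det L=\chi\det L$. Thus $\chi\in\{0,1\}$ almost everywhere. Since $a$ was arbitrary, this proves part 1.

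For part 2, take $x_0\in O$. On $O$ we have $V_\infty=\chi L$, and both $V_\infty$ and $L$ have curl-free rows. Hence
$$L_{k2}\,\partial_1\chi-L_{k1}\,\partial_2\chi=0\qquad(k=1,2)$$
in distributions on $O$. Since $L$ is smooth and invertible near $x_0$, the function $\chi$ is almost everywhere constant near $x_0$. The point $x_0$ was arbitrary and $O$ is connected, so $\chi$ is constant on $O$. By part 1, this constant equals $1$ for exactly one $a$. ∎

### A.6 Proof of Theorem 3

Suppose the statement fails for some $\eta$. Taking $\delta=r\to0$ gives an admissible sequence whose layouts are not $(\eta,r)$-separated. Pass to a limit as in Section 2.2.

By part 1 of Theorem 7 and inner regularity, there are disjoint compact sets $A_1,\dots,A_R$ with $\sum_a\int_{A_a}\rho_a>1-\eta$. Choose bounded open sets $O_a\supset A_a$ at positive mutual distance. Weak convergence gives $\liminf\sum_a\nu_a(O_a)>1-\eta$.

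The set $I=\{i:y_i\in O_{\sigma_i}\}$ shows that all late layouts are $(\eta,r_0)$-separated for one fixed $r_0>0$. They are then $(\eta,r)$-separated for every $r\le r_0$, a contradiction. ∎

## Appendix B. Proofs for the Optimization

### B.1 Proof of Theorem 8

In this proof, $n$ and $\varepsilon$ are fixed and constants may depend on them. Write the iteration as
$$y^{(t+1)}=y^{(t)}-\alpha_t\,g(y^{(t)},\omega_t).$$
The draws $\omega_t$ are i.i.d. on a finite set, with probabilities $p_\omega$. They satisfy $\sum_\omega p_\omega g(\cdot,\omega)=\nabla f$, where $f=4E/Z$. Each $g(\cdot,\omega)$ is real analytic, and it is bounded together with its first two derivatives. The noise $e_t=g(y^{(t)},\omega_t)-\nabla f(y^{(t)})$ is a bounded martingale difference.

**Step 1: convergence.** We have $f\ge0$ and
$$\mathbb E\big[f(y^{(t+1)})\mid y^{(1)},\dots,y^{(t)}\big]\le f(y^{(t)})+C\alpha_t^2.$$
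Since $\sum\alpha_t^2<\infty$, the supermartingale convergence theorem shows that $f(y^{(t)})$ is almost surely bounded.

Both sums in (3) are nonnegative and the graph is connected, so the diameter of the layout stays bounded. Since $\sum_i\nabla_if=0$, the displacement of the centroid is an $L^2$-bounded martingale. Thus $(y^{(t)})$ is almost surely bounded.

We use the following consequence of Tadić (2015, Theorem 2.1).

> *Let $f$ be real analytic, and let $y^{(t+1)}=y^{(t)}-\alpha_t(\nabla f(y^{(t)})+e_t)$ with $\alpha_t\to0$ and $\Gamma_t=\sum_{s<t}\alpha_s\to\infty$. Suppose that $\sum_t\alpha_t\Gamma_t^{\,u}e_t$ converges almost surely for some $u>1$. Then, almost surely on the event that $(y^{(t)})$ is bounded, it converges to a critical point of $f$.*

Since $\beta>3/4$, we have $\sum_t\alpha_t^2\Gamma_t^{2u}<\infty$ for $u$ close enough to $1$. The series in the hypothesis therefore converges, and $y^{(t)}$ converges almost surely to a critical point.

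**Step 2: few trajectories stay near a strict saddle.** Almost surely, the series $\sum_t\alpha_t(\mathbb 1\{\omega_t=\omega\}-p_\omega)$ converges for every $\omega$. Fix a sequence of draws with this property.

Let $y^*$ be a critical point at which $H=\nabla^2f(y^*)$ has a negative eigenvalue. Let $\Pi$ be the projection onto the negative eigenspaces, and choose $\lambda>0$ so that all negative eigenvalues are at most $-\lambda$. Put $H_\omega=D_yg(y^*,\omega)$, so that $H=\sum_\omega p_\omega H_\omega$.

Consider two trajectories that stay in the ball of radius $\varrho$ around $y^*$ from time $t_0$ on. Their difference satisfies
$$z_{t+1}=\big(\mathbf I-\alpha_t(H_{\omega_t}+O(\varrho))\big)z_t.$$
Cut time into consecutive blocks whose total step length $s$ lies in $[\tau,2\tau]$. Over one block, the difference is multiplied by
$$\mathbf I-sH+O(\tau^2+\tau\varrho)+o(1),$$
where the $o(1)$ tends to zero as $t_0\to\infty$. Choose $\tau$ and $\varrho$ small, depending only on $y^*$, and then choose $t_0$ large. We can thus ensure that $s\|H\|\le1$ and that the error matrix has norm at most $\lambda s/8$.

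Put $u=|\Pi z|$ and $v=|(\mathbf I-\Pi)z|$. If $u\ge v$ at the start of a block, then at its end
$$u'\ge(1+\tfrac34\lambda s)\,u,\qquad v'\le(1+\tfrac14\lambda s)\,u.$$
The inequality $u\ge v$ therefore persists, and a nonzero $u$ grows geometrically. This is impossible inside the ball.

So any two distinct trajectories of this kind satisfy $u<v$ at time $t_0$. Their positions at that time lie on a Lipschitz graph over a subset of $\ker\Pi$, and this graph is a null set.

**Step 3: pulling back to the initialization.** Each map $y\mapsto y-\alpha_tg(y,\omega)$ is real analytic. Its Jacobian determinant tends to $1$ as all mutual distances tend to infinity, so the determinant is nonzero almost everywhere. Preimages of null sets under these maps are therefore null.

Countably many of the open balls from Step 2 cover all strict saddles. A trajectory that converges to a strict saddle eventually stays in one of these balls. Taking a union over the balls and over large $t_0$, we see that the initial layouts of such trajectories form a null set. Condition (I1) and Fubini's theorem complete the proof. ∎

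### B.2 Proof of Corollary 9

We use Theorem 3 of Jin et al. (2017).

> *Let $E\ge0$ be a function on $\mathbb R^{2n}$ with $\ell_1$-Lipschitz gradient and $\ell_2$-Lipschitz Hessian. Let its initial value be at most $E_0$, and let $\tau\le\ell_1^2/\ell_2$. With probability at least $1-q$, perturbed gradient descent returns a point with $|\nabla E|\le\tau$ and $\nabla^2E\succeq-\sqrt{\ell_2\tau}\,\mathbf I$ within $O\big(\ell_1E_0\tau^{-2}\log^4(n\ell_1E_0/(\tau^2q))\big)$ iterations.*

That algorithm continues past a perturbation only if the loss has decreased. Otherwise it returns the point preceding the perturbation. Its output therefore has loss at most $E_0$.

The row sums of $\mathbf M$ are bounded, as are the second and third derivatives of $G_1$ and $G_\varepsilon$. Hence $\ell_1$ and $\ell_2$ do not depend on $n$. Take $E_0=\Lambda n/2$ and $\tau=\min(\delta,\delta^2/\ell_2,\ell_1^2/\ell_2)$.

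The output satisfies $\sum P_{ij}W(y_i-y_j)\le2E\le\Lambda n$, so it is $\delta$-stable. Theorem 3 applies. ∎

## Appendix C. Proofs for the Applications

### C.1 Proof of Corollary 10

Let $\mathbf A$ be the adjacency matrix. With probability tending to one, at most $Cn/d$ vertices have degree above $2d\max B_{ab}$, and the restriction of $\mathbf A-\mathbb E\mathbf A$ to the other vertices has norm at most $C\sqrt d$ (Le et al., 2017, Theorem 1.1; see also Feige and Ofek, 2005). On these vertices, for large $n$,
$$\|\mathbf A/d-\mathbf P^*\|\le Cd^{-1/2}.$$

Suppose they are split into sets $U$ and $U'$ with no edge between them. Testing the last bound on the indicator vectors of $U$ and $U'$ gives $|U||U'|\le Cn^2/d$. It follows that, for large $d$, the largest component misses at most $Cn/d$ vertices.

Passing to a principal submatrix does not increase the norm. Replacing $n$ by the size of the component changes $\mathbf P^*$ by $O(1/d)$ in norm. So (C2) holds with $Cd^{-1/2}$ in place of $\delta$, and the community sizes satisfy (C1) with $\pi_0/2$.

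For $\varepsilon\le1/2$, the value of $\gamma$ in (3) lies in a fixed compact subset of $(0,\infty)$. Condition (T1) holds for small fixed $\varepsilon$ and large $n$. The result follows from Theorems 3 and 8. ∎

### C.2 Proof of Proposition 11

Let $D$ be the common limiting degree, and put $c_a=\sum_bB_{ab}\int x\rho_b(x)\,dx$. Then
$$F_a(x)=Dx-c_a-\gamma\,(K*\rho)(x).$$
Since $\rho\in L^1\cap L^\infty$, the field $F_a$ is uniformly continuous. By (7), it vanishes on the support of $\rho_a$.

Suppose $c_1\ne c_2$. Then $F_1$ equals $0$ on the first support and the nonzero constant $c_2-c_1$ on the second. Uniform continuity gives a positive distance between the supports.

Suppose instead that $c_1=c_2$, and translate so that both are zero. By (7), $\rho$ takes only the values $0$ and $D/(\pi\gamma)$. Symmetrizing the identity $\int x\cdot F_1(x)\,\rho(x)\,dx=0$ gives
$$\int|x|^2\rho(x)\,dx=\frac{\gamma}{2D}.$$

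Among probability densities bounded by $D/(\pi\gamma)$, the second moment is uniquely minimized by the uniform density on the centered disc of radius $\sqrt{\gamma/D}$. That minimum equals $\gamma/(2D)$, so $\rho$ is this uniform density. Part 2 of Theorem 7 then assigns all of the mass to one community, which contradicts (C1). ∎
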